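# The VC-Dimension of Two-Layer Stochastic Sigmoid Networks Grows with the Range of the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Williamson showed that a two-layer sigmoid network with $W$ weights and inputs from $\{-D,\ldots,D\}^n$ has VC-dimension and pseudodimension $O(W\log(WD))$. We ask whether $D$ belongs in such a bound, and show that it does when the same network is run stochastically. In this model each of the $k$ hidden units fires with the probability given by its sigmoid, the output unit is a threshold, and an input receives the more likely label. For fixed $\epsilon>0$, $k\le n\le k^{O(1)}$ and $\log D\le k^{1/2-\epsilon}$, both dimensions are $\Theta(W\log(WD))$. In particular, for $n=k$ they are $\Theta(W\log W)$ on $\{-1,0,1\}^n$ and $\Omega(W^{5/4-\epsilon})$ on $\mathbb R^n$. The order $W\log(WD)$ is also attained, for $\log D\le\log^2k$, by deterministic sigmoid units feeding a suitable arithmetic circuit with at most $k$ wires. The case of a linear output unit remains open.

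---

A designer who quantizes the inputs of a neural network would like to know whether a finer quantization calls for more training data. In the pac framework, the number of examples needed for classification is proportional to the Vapnik-Chervonenkis dimension [BEHW89], and the pseudodimension gives an upper bound for regression [Hau92]. The question is therefore how these dimensions depend on the range of the inputs.

For threshold and piecewise polynomial networks of fixed depth with $W$ weights, they are $O(W\log W)$ even on real inputs [BH89, BMM98, BHLM19], and binary inputs already achieve this order [Maa94]. For sigmoid networks, Karpinski and Macintyre [KM97] proved a bound of $O(W^4)$, and Koiran and Sontag [KS97] achieved $\Omega(W^2)$ with unbounded depth. Bartlett and Williamson [BW96] observed that, on $\{-D,\ldots,D\}^n$, a two-layer sigmoid network is a rational function of the exponentials of its hidden weights. Using [GJ95], they obtained the bound $O(W\log(WD))$. Polynomial parametrization has recently been applied to circuit lower bounds in [LRWW26].

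Because of [KM97], the growth with $D$ must eventually stop, and one might suspect that it never starts. We know of no earlier lower bound above $W\log W$ for a class of sigmoid networks covered by the argument of [BW96]. In this note we give two such classes for which that argument has the right order, including its dependence on $D$. Both have a single, fully connected layer of standard sigmoid units and no shared weights.

Let $F$ be a class of real functions on a set $X$. Its VC-dimension, $\mathrm{VCdim}(F)$, is the largest number of points of $X$ that can be labelled in every possible way by the tests $f(x)\ge0$, $f\in F$. Its pseudodimension, $\dim_P(F)$, is the largest $m$ for which there are $x_1,\ldots,x_m\in X$ and $r_1,\ldots,r_m\in\mathbb R$ such that the signs of the $f(x_i)-r_i$ take every value in $\{-1,1\}^m$. We have $\mathrm{VCdim}(F)\le\dim_P(F)$. We identify a parametrized function $f(\theta,x)$ with the class it defines, and write $\log$ for $\log_2$.

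**Definition 1** *Let $\sigma(u)=1/(1+e^{-u})$ and $p_i(x)=\sigma(b_i\cdot x+b_{i0})$ for $i=1,\ldots,k$, where $b_i\in\mathbb R^n$. Let $Z_1,\ldots,Z_k$ be independent $\{0,1\}$-valued random variables with $\Pr[Z_i=1]=p_i(x)$. A two-layer stochastic sigmoid network is described by the function*
$$f_M(\theta,x)=\Pr\Big[a_0+\sum_{i=1}^k a_iZ_i\ge0\Big]-\frac12,$$
*where $\theta$ lists the $W=kn+2k+1$ weights $a_i$ and $b_{ij}$.*

*For a fixed real polynomial $G$ in $k$ variables, the network with output unit $G$ is described by*
$$f_G(\theta,x)=G(p_1(x),\ldots,p_k(x)).$$

The hidden units of $f_M$ are those of a sigmoid belief network [Nea92]. The network of [BW96] classifies $x$ by the sign of the *mean* of $a_0+\sum a_iZ_i$. The network $f_M$ has the same architecture and weights, and uses the *median*.

**Theorem 2** *For each $\epsilon\in(0,1/2)$ there are $c>0$ and $k_0$ such that, for all $n\ge k\ge k_0$ and $D\ge1$, on $X=\{-D,\ldots,D\}^n$ we have*
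$$cW\min\{\log(kD),\,k^{1/2-\epsilon}\}\le\mathrm{VCdim}(f_M)\le\dim_P(f_M)\le2W\log(16eWD).$$

The two sides have the same order when $n\le k^{O(1)}$ and $\log D\le k^{1/2-\epsilon}$. If the hidden units are replaced by noiseless thresholds, the VC-dimension is $O(W\log W)$ for every $D$. So in this setting, noise can raise the VC-dimension by a power of $W$.

The probability defining $f_M$ is a sum of exponentially many terms. A smaller dependence on $D$ persists for deterministic networks that can be evaluated in linear time. By an arithmetic circuit we mean a circuit of weighted sum gates and product gates.

**Theorem 3** *There are $c>0$ and $k_0$ such that, for all $n\ge k\ge k_0$ and $D\ge1$, the following holds on $X=\{-D,\ldots,D\}^n$. Every $G$ of degree at most $k$ satisfies*
$$\dim_P(f_G)\le2W\log(16ekWD).$$
*Some $G$ of degree at most $k$, computed by an arithmetic circuit with at most $k$ wires, satisfies*
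$$\mathrm{VCdim}(f_G)\ge cW\min\{\log(kD),\,\log^2k\}.$$

As in [KS97, BMM98], the lower bounds come from storing many bits in one real number $\xi$. The bits can be read if different hidden units receive different integer multiples of $\xi$. There are two obstacles.

First, a weight reaches only one unit, and making copies of $\xi$ would cancel the gain. We use instead a code in which each stored number can be recovered from many disjoint sets of weights. It is an affine-plane code of the kind used in private information retrieval [FVY15].

Second, all the units see the same input vector, so their multipliers cannot be chosen separately. We overcome this by arranging a constant fraction of the connections into induced matchings, following Alon, Moitra and Sudakov [AMS12].

The decoders are modelled on lower bounds for parametric optimization [Car83, MS01]; see [HY21] for the connection with arithmetic circuits. We prove the versions of these tools that we need, beginning with the upper bound, which is the argument of [BW96].

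**Lemma 4** *Let $\mathcal G$ be a set of at most $2^W$ polynomials in $k$ variables, of degree at most $d\ge1$ in each variable. On $\{-D,\ldots,D\}^n$, the union of the classes $f_G$, $G\in\mathcal G$, has pseudodimension at most $2W\log(16edWD)$.*

**Proof** Put $y_{ij}=e^{b_{ij}}$. Then $p_i(x)=U_i/(U_i+V_i)$, where
$$U_i=y_{i0}\prod_{j=1}^n y_{ij}^{x_j+D},\qquad V_i=\prod_{j=1}^n y_{ij}^{D}.$$
Multiplying $f_G(\theta,x)-r$ by $\prod_i(U_i+V_i)^d>0$ gives a polynomial in the $y_{ij}$ of degree at most $kd(2nD+1)\le2dWD$.

By Warren's theorem [War68], $m\ge W$ polynomials of degree at most $\Delta$ in $W$ variables take at most $(4e\Delta m/W)^W$ sign vectors in $\{-1,1\}^m$. If $m=tW\ge4W$ pairs $(x,r)$ are shattered, it follows that $2^t\le16edWD\,t$. Since $t\le2^{t/2}$ for $t\ge4$, we get $t\le2\log(16edWD)$. The bound is immediate if $t<4$. □

We call $(i,j)$ the connection from input $j$ to hidden unit $i$.

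**Lemma 5** *For each $\epsilon\in(0,1)$ there are $c>0$ and $k_0$ with the following property. Let $n\ge k\ge k_0$, and let $R$ be a nonempty set of at most $k^{1-\epsilon}$ elements, called roles. Then one can assign a role to each of some $N\le k/4$ units, and find at least $cnk/|R|$ pairwise disjoint sets of connections $(i,j)$ with $i\le N$ and $j\le n/2$, called banks, such that:*

1. *each bank contains, for each role, exactly one connection to a unit with that role;*
2. *if $(i,j)$ and $(i',j')$ are distinct connections in one bank, then $(i,j')$ belongs to no bank.*

**Proof** Fix an integer $C$ with $C^{\epsilon/3}\ge4$, and let $N=C^m$ be the largest power of $C$ not exceeding $k/4$. Identify both the $N$ units and a block of $N$ inputs with $\{1,\ldots,C\}^m$.

Let $\mu$ be the mean of $\|u-v\|^2$ over all pairs $(u,v)$, and put $\Delta=2C^2\sqrt m$. Call $(u,v)$ an *edge* if $\big|\|u-v\|^2-\mu\big|\le\Delta$. The variance of $\|u-v\|^2$ is at most $mC^4$, so Chebyshev's inequality gives at least $3N^2/4$ edges.

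For large $m$, at most $(2m+1)^{2\Delta}\le2^m$ integer vectors have squared norm at most $2\Delta$. We can therefore colour the units greedily with $2^m$ colours so that distinct $u,u'$ of the same colour satisfy $\|u-u'\|^2>2\Delta$. Classify the edges $(u,v)$ by the sum $u+v$ and the colour of $u$. There are at most $4^mN\le N^{1+\epsilon/3}$ classes.

Let $(u,v)$ and $(u',v')$ be distinct edges in one class. Then $u\ne u'$, and the parallelogram law gives
$$\|u-v'\|^2=\tfrac12\big(\|u-v\|^2+\|u'-v'\|^2\big)-\|u-u'\|^2<\mu-\Delta .$$
Hence $(u,v')$ is not an edge.

Discard the classes with fewer than $N^{1-\epsilon/3}/4$ edges. At least $N^2/2$ edges remain. Assign roles to the units independently and uniformly. In a remaining class with $t$ edges, the number of edges whose unit has a given role is binomial, with mean $t/|R|\ge k^{\epsilon/2}$ for large $k$. By the Chernoff bound, it is below half its mean with probability at most $\exp(-k^{\epsilon/2}/8)$. There are at most $k^3$ pairs of a class and a role, so for some assignment none of these events occurs.

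Each remaining class then contains at least $t/(2|R|)$ disjoint sets with property 1. These are the banks. They have property 2 because they consist of edges, and there are at least $N^2/(4|R|)$ of them. Repeating the same pattern on $\lfloor n/(2N)\rfloor\ge n/(4N)$ disjoint blocks of inputs gives at least $nk/(64C|R|)$ banks. □

We now describe how the banks store numbers. Let $q$ be an odd prime. Take as roles the $q^2$ points $P$ of the plane $\mathbb Z_q^2$, the $q^2$ nonvertical lines $\ell$, and a second copy $P^*$ of each point. Number the slopes $1,\ldots,q$, and write $\ell_s(P)$ for the line of slope $s$ through $P$. If $3q^2\le k^{1-\epsilon}$, Lemma 5 applies, and there are $\Omega(W)$ pairs $(\beta,P)$ of a bank and a point. We call these pairs *addresses*.

Suppose that a real number $\xi_{\beta P}$ is given for each address. Define coefficients $\omega_{ij}$ on the connections of bank $\beta$ as follows:

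- role $P$ receives $\xi_{\beta P}$;
- role $\ell$ receives $\sum_{Q\in\ell}\xi_{\beta Q}$;
- role $P^*$ receives $\xi_{\beta P}^2/4$.

Set $\omega_{ij}=0$ outside the banks, and let $u_i(x)=\sum_{j\le n/2}\omega_{ij}x_j$.

To *read the address $(\beta,P)$ with multipliers* $w_1,\ldots,w_q\in\{0,\ldots,D\}$, set the inputs of the connections of $\beta$ as follows. Role $\ell_s(P)$ gets input $w_s$, each role $Q\in\ell_s(P)\setminus\{P\}$ gets input $-w_s$, and role $P^*$ gets input $1$. All other inputs $j\le n/2$ are zero. This is consistent, because the lines through $P$ meet only at $P$, and property 2 implies that the connections of a bank use distinct inputs. The setting does not depend on the stored numbers.

By property 2, each unit of $\beta$ is affected only by its own connection in $\beta$. Naming these units by their roles, we obtain
$$u_{\ell_s(P)}+\sum_{Q\in\ell_s(P)\setminus\{P\}}u_Q=w_s\xi_{\beta P},\qquad u_P=0,\qquad u_{P^*}=\xi_{\beta P}^2/4. \tag{1}$$
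The inputs $j>n/2$ remain available for use as switches.

The next lemma shows that a stochastic network can compare the value of a 0-1 program with a constant. Its first step is the classical aggregation of integer equations [Bra71].

**Lemma 6** *Let $S\subseteq\{0,1\}^m$, $m\ge1$, be the nonempty solution set of a system of linear equations with integer coefficients. Let $\gamma_1,\ldots,\gamma_m$ be affine functions on $\mathbb R^n$, and put*
$$\mu(x)=\min_{z\in S}\sum_i\gamma_i(x)z_i .$$
*Suppose that $k\ge2m+2$ and that $\mu\ne1/2$ on a finite set $X_0$. Then for some $\theta$, $f_M(\theta,x)$ has the sign of $1/2-\mu(x)$ throughout $X_0$. The output weights depend only on $S$.*

**Proof** Add variables $z_{m+i}$ with $\gamma_{m+i}=0$ and equations $z_i+z_{m+i}=1$. Write the enlarged system as $E_1(z)=\cdots=E_r(z)=0$, taking as its last equation the consequence $\sum_{i\le2m}z_i-m=0$.

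For a large integer $B$, the function $\sum_jB^jE_j(z)$ vanishes on $\{0,1\}^{2m}$ exactly where all the $E_j$ do. Because its last term dominates, it has the form $\alpha\cdot z-\tau$ with positive integers $\alpha_i$ and $\tau$.

Let $\Gamma=\max_{x\in X_0}\sum_i|\gamma_i(x)|$, let $K=2\Gamma+1$, and put $c_i(x)=K\alpha_i+\gamma_i(x)$. On $X_0$ we have $c_i(x)>0$ and
$$\min\{c(x)\cdot z:\ z\in\{0,1\}^{2m},\ \alpha\cdot z\ge\tau\}=K\tau+\mu(x),$$
since any $z$ with $\alpha\cdot z\ge\tau+1$ costs more than $K\tau+\Gamma$.

Use $2m$ hidden units with $p_i(x)=\sigma(-Tc_i(x))$, where $T>0$. Then
$$\Pr[Z=z]=\frac{e^{-Tc(x)\cdot z}}{\prod_i(1+e^{-Tc_i(x)})}.$$
So $\pi(x)=\Pr[\alpha\cdot Z\ge\tau]$ is within a factor $4^m$ of $e^{-T(K\tau+\mu(x))}$.

Add a unit $Z'$ that fires with probability $1/2$, and a unit $Z''$ that fires with probability $\rho=\sigma(-T(K\tau+1/2))$. Let the output unit test whether
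$$\alpha\cdot Z+\tau Z'-\Big(1+\sum_i\alpha_i\Big)Z''-\tau\ge0 ,$$
giving any remaining units output weight zero. The test succeeds exactly when $Z''=0$ and either $Z'=1$ or $\alpha\cdot Z\ge\tau$. Hence
$$f_M(\theta,x)=\frac{(1-\rho)(1+\pi(x))-1}{2}=\frac{1-\rho}{2}\Big(\pi(x)-e^{-T(K\tau+1/2)}\Big).$$
This has the required sign for large $T$. □

**Proof of Theorem 2** For fixed output weights, $f_M$ is a multilinear polynomial in $p_1,\ldots,p_k$, determined by a threshold function on $\{0,1\}^k$. For $k\ge2$ there are at most $2^{k^2}$ such functions [Mur71], and $k^2\le W$. Lemma 4 with $d=1$ gives the upper bound.

For the lower bound, choose a prime $q$ between $k^{1/2-\epsilon}/2$ and $k^{1/2-\epsilon}$, and put $g=(q-1)/2$. For large $k$ we have $3q^2\le k^{1-\epsilon}$, so the storage scheme above is available.

We need an integer $h\le g$ and multipliers $w_s\in\{0,\ldots,D\}$, zero for $s>g$, whose subset sums include $0,\ldots,2^h-1$. There are two choices:

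- $w_1=\cdots=w_g=1$, with $h=\lfloor\log(g+1)\rfloor$;
- $h=\min\{g,1+\lfloor\log D\rfloor\}$, with $w_s=2^{s-1}$ for $s\le h$ and $w_s=0$ otherwise.

The better choice has $h=\Omega(\min\{\log(kD),k^{1/2-\epsilon}\})$. We shall shatter one input for each address and each $t\in\{0,\ldots,h-1\}$.

Introduce 0-1 variables $z_i$ for $i\le N$, and $y_t,v_{tt'},v'_{tt'}$ for $0\le t,t'<h$. For a role such as $P$ or $\ell$, write $z_P$ or $z_\ell$ for the sum of the $z_i$ with that role. Write $s(\ell)$ for the slope of $\ell$. Let $S$ be the solution set of
$$\sum_Pz_{P^*}=1,\qquad\qquad \sum_{\ell\ni Q}z_\ell=z_Q+g\,z_{Q^*}\quad\text{for all points }Q, \tag{2}$$
$$\sum_\ell w_{s(\ell)}z_\ell=\sum_t2^ty_t,\qquad y_t+y_{t'}=2v_{tt'}+v'_{tt'}\quad\text{for all }t,t'. \tag{3}$$
There are $m=N+h+2h^2$ variables, and $2m+2\le k$ for large $k$.

Give each $z_i$ and each $y_t$ its own switch input. This is possible because $N+h\le n/2$. Call a variable *barred* when its switch is $1$.

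The input $x^{\beta Pt}$ reads $(\beta,P)$ with the multipliers $w_s$. It bars $y_t$, and it bars every $z_i$ except those of the units of $\beta$ whose role is $P^*$, a line through $P$, or a point other than $P$. The other switches, and all unused inputs, are zero.

Now fix any integers $\nu_{\beta P}\in\{0,\ldots,2^h-1\}$, and store $\xi_{\beta P}=-2\nu_{\beta P}$. Give $z_i$ the cost $u_i(x)$, give $v_{tt'}$ the cost $2^{t+t'}$, and give the other variables cost zero. Add to the cost of each $z_i$ and $y_t$ a constant $\Lambda$ times its switch. All the costs are affine in $x$. Choose $\Lambda$ so large that, at each of the finitely many inputs $x^{\beta Pt}$, every solution using a barred variable costs more than $1$.

Consider a solution at $x^{\beta Pt}$ that uses no barred variable. The first equation of (2) gives $z_{P^*}=1$. The second, at $Q=P$, says that exactly $g$ lines through $P$ are chosen. At $Q\ne P$, it says that $z_Q=1$ exactly when $Q$ lies on a chosen line.

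Let $J$ be the sum of the multipliers of the chosen lines. By (3), the $y$ variables are the binary digits of $J$, so digit $t$ of $J$ is zero. Also, each $v$ variable is the product of the corresponding two digits. By (1), the cost of the solution is
$$-2\nu_{\beta P}J+\nu_{\beta P}^2+J^2=(J-\nu_{\beta P})^2 .$$

Conversely, every $J\in\{0,\ldots,2^h-1\}$ with digit $t$ equal to zero occurs. To see this, choose slopes among $1,\ldots,g$ whose multipliers sum to $J$, and complete them to $g$ slopes using slopes above $g$. In particular, $S$ is nonempty.

It follows that $\mu(x^{\beta Pt})=0$ if digit $t$ of $\nu_{\beta P}$ is zero, and $\mu(x^{\beta Pt})\ge1$ otherwise. The digits were arbitrary, so Lemma 6 shows that the inputs $x^{\beta Pt}$ are shattered. There are $\Omega(Wh)$ of them. □

**Proof of Theorem 3** The upper bound is Lemma 4 with $d=k$. For the lower bound we first construct a decoder, and then connect it to the banks.

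Let $M$ be the largest power of two not exceeding $k^{1/8}$, and put
$$B=8M^2,\qquad L=\min\{\log M,\ 1+\lfloor\log_BD\rfloor\},\qquad\delta_l=B^{-l}.$$
We encode $h=L\log M=\Omega(\min\{\log(kD),\log^2k\})$ bits as digits $d_1,\ldots,d_L\in\{0,\ldots,M-1\}$. Set $\eta_l=\sum_{j\le l}d_j\delta_j$ and $\eta=\eta_L$.

For $0\le l<L$, let $I_l=\{2d\delta_j:0\le d<M,\ l<j\le L\}$. Given $A>0$, define polynomials $\Phi_l^\kappa$ in $X_1,\ldots,X_L$, for $\kappa\in I_l$, by $\Phi_0^\kappa=1$ and
$$\Phi_l^\kappa=\sum_{d=0}^{M-1}\Phi_{l-1}^{2d\delta_l}\,\Phi_{l-1}^{\kappa}\,X_l^d\,e^{-A(d^2\delta_l^2+\kappa d\delta_l)} .$$
We claim that, at $X_l=e^{2A\delta_l\eta}$,
$$\lim_{A\to\infty}A^{-1}\ln\Phi_l^\kappa=C_l-\kappa\eta_l \tag{4}$$
for a number $C_l$ that does not depend on $\kappa$.

This holds for $l=0$. If it holds for $l-1$, then term $d$ of the sum has exponential rate
$$2C_{l-1}-\kappa\eta_{l-1}+\varphi_l(d)-\kappa d\delta_l,\qquad\text{where}\quad\varphi_l(d)=2d\delta_l(\eta-\eta_{l-1})-d^2\delta_l^2 .$$
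We have $\eta-\eta_{l-1}=(d_l+r)\delta_l$ with $0\le r\le1/4$. Thus, for $d\ne d_l$,
$$\varphi_l(d_l)-\varphi_l(d)=\delta_l^2\big((d-d_l-r)^2-r^2\big)\ge\delta_l^2/2 .$$
On the other hand, $\kappa\,|d-d_l|\,\delta_l\le2M^2\delta_{l+1}\delta_l=\delta_l^2/4$. So the term $d=d_l$ dominates, and (4) holds with $C_l=2C_{l-1}+\varphi_l(d_l)$.

Write $\mathrm{bit}_t(d)$ for binary digit $t$ of $d$. For $1\le l\le L$ and $0\le t<\log M$, put
$$\Psi_{lt}=\sum_{d=0}^{M-1}(-1)^{\mathrm{bit}_t(d)}\,\Phi_{l-1}^{2d\delta_l}\,X_l^d\,e^{-Ad^2\delta_l^2}.$$
By (4), the absolute value of term $d$ has rate $C_{l-1}+\varphi_l(d)$, which is largest only at $d=d_l$. We can therefore fix $A$ so that $\Psi_{lt}$ has sign $(-1)^{\mathrm{bit}_t(d_l)}$ for every choice of the digits.

Let $F=\sum_{l,t}Y_{lt}\Psi_{lt}$, where the $Y_{lt}$ are new variables. Since $\deg\Phi_l^\kappa\le M(2^l-1)$, we have $\deg F\le M^2+1$. The recurrences compute $F$ with $O(M^2\log^2M)$ wires.

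Choose a prime $q$ between $k^{1/4}/2$ and $k^{1/4}$, and use the storage scheme with $\epsilon=1/4$. Assign a different slope to each of the $L+h\le q$ variables of $F$. For each role, let $H$, subscripted by that role, be $e^T$ times the sum of the $p_i$ with that role. Define $G$ by substituting
$$\sum_{\ell:\,s(\ell)=s}H_\ell\prod_{Q\in\ell}H_Q \tag{5}$$
for the variable of $F$ with slope $s$. For large $k$, the degree of $G$ is at most $(q+1)(M^2+1)\le k$, and its circuit has $N+O(k^{3/4})\le k$ wires.

At each address, store $\xi=2A\delta_L\eta$, where $\eta$ encodes that address's $h$ bits. Give unit $i\le N$ a switch input $x_{j(i)}$, and let
$$p_i(x)=\sigma\big(u_i(x)-T-Tx_{j(i)}\big).$$
As $T\to\infty$, $e^Tp_i(x)$ tends to $e^{u_i(x)}$ if the switch is $0$, and to $0$ if it is $1$.

The input for $(\beta,P,l,t)$ reads $(\beta,P)$ with multiplier $B^{L-j}\le D$ on the slope of each $X_j$, and multiplier zero on the other slopes. It sets all the switches to $1$, except those of the following units of $\beta$: the point units, and the units of the lines through $P$ with the slopes of $X_1,\ldots,X_L$ and $Y_{lt}$.

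By (1), the expressions (5) then tend to
$$X_j=e^{B^{L-j}\xi}=e^{2A\delta_j\eta},\qquad Y_{lt}=1,$$
and to zero for the other $Y$ variables. So $f_G$ tends to $\Psi_{lt}$, whose sign gives the requested bit. There are only finitely many inputs and labellings, so one value of $T$ serves for all of them. Thus $\Omega(Wh)$ inputs are shattered. □

Both constructions use very large weights, and in Theorem 2 the probabilities are very close to $1/2$. The results concern exact classification with unrestricted weights, and give no lower bound for learning with a margin.

We have not determined whether $D$ can be deleted from the bound of [BW96] for a linear output unit. However, the output weights in the proof of Theorem 2 do not depend on the labelling, so its lower bound holds for $f_G$ with a single multilinear $G$. Any proof that deletes $D$ must therefore use more about the output unit than its multilinearity, which is all that the polynomial parametrization requires.

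## References

[AMS12] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[BH89] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1:151–160, 1989.

[BHLM19] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

[BMM98] P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

[Bra71] G. H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1:29–45, 1971.

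[BW96] P. L. Bartlett and R. C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8:625–628, 1996.

[Car83] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

[FVY15] A. Fazeli, A. Vardy, and E. Yaakobi. Codes for distributed PIR with low storage overhead. In *IEEE International Symposium on Information Theory*, 2015.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

[HY21] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *36th Computational Complexity Conference*, 2021.

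[KM97] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176, 1997.

[KS97] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54:190–198, 1997.

[LRWW26] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[Maa94] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation*, 6:877–884, 1994.

[MS01] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63:253–267, 2001.

[Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[Nea92] R. M. Neal. Connectionist learning of belief networks. *Artificial Intelligence*, 56:71–113, 1992.

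[War68] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
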